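# Limits of Adaptation in the Composite Quantile Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**: The data-adaptive factor model (DAFM) of Park and Oh (2025) extracts factors from an $N\times T$ panel by minimizing a weighted sum of check losses over several quantile levels. Its convergence rate $L^{-1}$, where $L=\min\{\sqrt N,\sqrt T\}$, rests on a lower bound for the densities. We study what survives without that bound, for independent observations and a known number of bounded, strong factors. For any fixed grid of levels, we construct a model with fixed smooth error densities in which, when $N/\sqrt T\to\infty$, the factor error of DAFM has exact order $T^{-1/4}$ under every weighting of the levels, including data-driven ones. For levels bounded away from 0 and 1 and $N=O(T)$, we then find the distribution-free minimax rate for the factors. It is the reciprocal of the number of intervals of length $N^{-1/2}$ needed to cover the levels. Finally, we give a weight-free estimator that attains this minimax rate and has error $O_p(L^{-1})$ in our example.

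## 1 Introduction

Quantile factor models replace the squared loss of principal component analysis (PCA) with the check loss. Chen, Dolado and Gonzalo (2021) showed that this removes the need for moment conditions, provided that the densities are bounded away from zero. Following the composite quantile regression of Zou and Yuan (2008), Huang (2023) combined several levels using common loadings. The DAFM of Park and Oh (2025) keeps the factors common and lets the loadings depend on the level. Chen and Feng (2025) studied a similar structure and required the factors to be strong only on average across levels. For a single level, Liu (2026) allowed weak dependence and proved that the rate $L^{-1}$ is minimax optimal. That result retains the density bound and does not separate factors from loadings.

DAFM is meant to adapt to the distribution of the data, and its authors name the choice of weights as the first open problem. However, their Assumption 1(c) bounds the density below at every level. Under their assumptions, a single level already gives the rate $L^{-1}$. Their theory therefore does not show whether combining levels protects against distributions, such as well-separated mixtures, for which some levels carry little information.

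There is reason to expect such protection. A single regression quantile slows down where the density vanishes (Knight, 1998), whereas rank and composite procedures have efficiency bounded below relative to least squares (Hodges and Lehmann, 1956; Zou and Yuan, 2008). Also, the check loss integrated over all levels is a quadratic score for the distribution function (Gneiting and Ranjan, 2011), an idea that our upper bound uses in discretized form. In DAFM, though, each series has its own unknown loading at each level. We show that a poorly determined loading can damage the factors shared by all levels.

Our contributions concern independent observations and bounded, strong factors. First, we bound the error of DAFM for arbitrary distributions, levels and weights, and obtain the same bound for the factors from a short sequence of convex programs. Second, for each fixed grid we construct a model in which every weighting of the levels gives error of order $T^{-1/4}$, as long as $N/\sqrt T\to\infty$. No weighting scheme can therefore make DAFM adaptive on a fixed grid. Third, for any grid bounded away from 0 and 1, we prove a minimax lower bound, which is sharp for the factors when $N=O(T)$. In that regime, order $\sqrt N$ levels are necessary for distribution-free root-$N$ estimation, and they suffice if evenly spaced. Finally, we construct one estimator that obeys our upper bound for all weights at once, including weights that vary across series. All proofs are in the supplement.

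## 2 The model and its estimation

### 2.1 DAFM without a density condition

Let $0<\tau_1<\dots<\tau_K<1$. Unless stated otherwise, the grid may depend on $(N,T)$. Factors and loadings are nonrandom vectors in $\mathbb R^r$. Writing $H_{it}$ for the distribution function of $X_{it}$, the model is
$$
H_{it}(q_{k,it}-)\le\tau_k\le H_{it}(q_{k,it}),\qquad q_{k,it}=\lambda_{k,i}^{0\prime}f_t^0 .\tag{1}
$$
A *weight array* $w$ has entries $w_{k,i}\ge0$ with $\sum_kw_{k,i}\le1$ for each $i$. It is *common* if $w_{k,i}=w_k$ and $\sum_kw_k=1$. With $\rho_\tau(x)=(\tau-1\{x\le0\})x$, define
$$
M_w(\theta)=\frac1{NT}\sum_{k,i,t}w_{k,i}\,\rho_{\tau_k}(X_{it}-\lambda_{k,i}'f_t),\qquad \theta=(\Lambda_1,\dots,\Lambda_K,F).
$$
Common weights give the objective of Park and Oh (2025).

### 2.2 Normalization of factors and loadings

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The parameter space is
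$$
\Theta=\{\theta:\ F'F/T=I_r,\ \|f_t\|\le B,\ \|\lambda_{k,i}\|\le B\text{ for all }k,i,t\}.
$$
Put $b=B^2$, so that $r\le b$ and all fitted values lie in $[-b,b]$. We measure errors up to rotation, so there is no need to make a loading Gram matrix diagonal. Let $P_F=FF'/T$ and $P^0=P_{F^0}$. The factor error is
$$
\delta(F)=\frac{\|P_F-P^0\|}{\sqrt2}=\frac{\|(I-P_F)F^0\|}{\sqrt T}=\frac{\|(I-P^0)F\|}{\sqrt T}.
$$
It is within a factor $\sqrt2$ of $\min_O\|F-F^0O\|/\sqrt T$, where $O$ ranges over orthogonal matrices. The loading errors are
$$
d_{k,i}=\frac{F^{0\prime}F}{T}\lambda_{k,i}-\lambda^0_{k,i},\qquad \ell_p(\theta;w)=\frac1N\sum_{k,i}w_{k,i}\|d_{k,i}\|^p,\quad p=1,2.
$$

### 2.3 Estimators

The *weighted estimator* $\hat\theta_w$ is any minimizer of $M_w$ over $\Theta$.

For common weights, the *convex estimator* $\tilde F_w$ is computed as follows. Let $\mu=4C_0\sqrt r/L$, where $C_0$ is the absolute constant in Lemma A.2.

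- **Step 1.** Set $\Pi_0=0\in\mathbb R^{T\times T}$ and $j=1$.
- **Step 2.** For each $k$, let $Y_k\in[-b,b]^{N\times T}$ minimize
$$\frac1{NT}\sum_{i,t}\rho_{\tau_k}(X_{it}-Y_{it})+\frac{\mu}{\sqrt{NT}}\|Y(I-\Pi_{j-1})\|_* .$$
- **Step 3.** Let $\Pi_j$ project onto the $r$ leading eigenvectors of $\sum_kw_kY_k'Y_k$.
- **Step 4.** Repeat Steps 2 and 3 up to $j=J=\lceil\log_2\log_2(4L)\rceil$. Choose $\tilde F_w$ with $P_{\tilde F_w}=\Pi_J$.

To define the *weight-free estimator*, call $S=(S_{k,it})$ a score array for $\theta$ if
$$
1\{X_{it}<\lambda_{k,i}'f_t\}\le S_{k,it}+\tau_k\le1\{X_{it}\le\lambda_{k,i}'f_t\}.
$$
Let
$$
D(\theta,S)=\max_{k(1),\dots,k(N)}\frac{\|(S_{k(i),it})_{i,t}\|_{op}}{\sqrt{NT}}+\Big(\frac1N\sum_i\max_k\Big\|\frac1T\sum_tS_{k,it}f_t\Big\|^2\Big)^{1/2}.
$$
The first maximum runs over all ways to select one level per series. We take $(\check\theta,\check S)$, with $\check\theta\in\Theta$, to minimize $D$ to within $1/L$.

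Both constructions borrow from earlier work.

(i) Nuclear-norm quantile regression appears in Belloni et al. (2023), and pooling Gram matrices across levels appears in Chen and Feng (2025). Removing the penalty from estimated directions follows Zhang (2010) and Hu et al. (2013).

(ii) The criterion $D$ combines the matrix Dantzig selector of Candès and Plan (2011) with the pivotal quantile scores used by Chernozhukov, Hansen and Jansson (2009). Like $M_w$, it is nonconvex, and we do not claim an efficient algorithm for it.

## 3 Theoretical properties and lower bounds

### 3.1 Consistency and convergence rate

**Assumption 1.**
(a) Model (1) holds with $\theta^0\in\Theta$, where $r$ and $B$ are fixed and known.
(b) The $X_{it}$ are independent across $i$ and $t$.

Atoms, gaps and arbitrarily heavy tails are allowed. Let $\nu(w)$ be the smallest eigenvalue of
$$\Sigma_w=\frac1N\sum_{k,i}w_{k,i}\lambda_{k,i}^0\lambda_{k,i}^{0\prime}.$$
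For equal common weights, this is the pooled strength of Chen and Feng (2025). We measure the flatness of the distributions near the weighted quantiles by
$$
\omega(w)=\sup_{j\in\mathbb N}\max_{i,t}\frac1j\sum_kw_{k,i}\,\mathrm{Leb}\{x\in[-b,b]:|H_{it}(x)-\tau_k|<j/L\}.
$$

**Theorem 1** (Convergence rate). *Under Assumption 1, there is a random variable $\xi$, with $E\xi^2$ bounded by a constant depending only on $B$, such that the following hold.*

*(a) For every weight array with $\nu(w)>0$,*
$$
\delta(\hat F_w)+\ell_1(\hat\theta_w;w)+\ell_2(\hat\theta_w;w)\le\xi\,\omega(w)/\nu(w)^2 .
$$

*(b) With probability at least $1-e^{-N-T}$, we have $\delta(\tilde F_w)\le\xi\,\omega(w)/\nu(w)^2$ for all common $w$ with $\nu(w)>0$.*

**Remark 1.** Call a pair $(k,i)$ *regular* if $|H_{it}(x)-\tau_k|\ge c|x-q_{k,it}|$ for all $t$ and all $x\in[-b,b]$, with a fixed $c>0$. This holds when the densities are bounded below in fixed neighborhoods of the quantiles. If $w$ is supported on regular pairs, then
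$$\omega(w)\le 2/(cL),\tag{2}$$
which recovers the factor rate of Park and Oh (2025).

**Remark 2.** For common weights, let $\kappa(w)$ be the largest total weight of the levels in a closed interval of length $1/L$. For each $x$, the levels with $|H_{it}(x)-\tau_k|<j/L$ have weight at most $2j\kappa(w)$. Integrating over $x$ gives, for all distributions,
$$\omega(w)\le4b\,\kappa(w).\tag{3}$$

### 3.2 A lower bound for every weighting of the levels

Fix $K\ge1$ and the levels. Let $h_0$ be the standard normal density. For $l=1,\dots,K$, let $h_l$ be any bounded continuous density that vanishes exactly on $[-1,1]$ and gives mass $\tau_l$ to $(-\infty,0)$. These densities may be infinitely differentiable.

Let the series cycle through the $4(K+1)$ types
$$(l_i,\alpha_i,\beta_i)\in\{0,\dots,K\}\times\{-2,2\}\times\{-1,1\}.$$
Write $T=2n+m$ with $\sqrt T\le m<\sqrt T+2$. Let $g_t=1$ on $n$ dates, $g_t=-1$ on $n$ dates, and $g_t=3$ on the other $m$ dates. Consider the location-shift model
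$$
X_{it}=\alpha_i+\beta_ig_t+\epsilon_{it},\qquad \epsilon_{it}\sim h_{l_i}\text{ independently}.\tag{4}
$$
Let $a_{k,l}$ be the $\tau_k$-quantile of $h_l$, with $a_{l,l}=0$. Take $r=2$ and $B\ge6+\max_{k,l}|a_{k,l}|$. The Gram matrix of $(1,g_t)$ tends to $I_2$, so Assumption 1 holds after normalization. Moreover,
$$
\Lambda_k^{0\prime}\Lambda_k^0/N\to\operatorname{diag}\Big(4+\frac1{K+1}\sum_la_{k,l}^2,\ 1\Big).
$$
Both factors are thus strong, with distinct eigenvalues, at every level.

**Theorem 2** (No weighting adapts). *In model (4), suppose that $T\to\infty$ and $N/\sqrt T\to\infty$. There are constants $0<c<C$ such that, with probability tending to one,*
$$
cT^{-1/4}\le\delta(\hat F_w)\le CT^{-1/4}
$$
*for all common weights $w$ and all minimizers $\hat\theta_w$ simultaneously.*

**Remark 3.** The theorem covers weights chosen from the data or from knowledge of the true distributions. It also covers every single-level estimator on the grid. Yet the model is easy to estimate: if the $h_l$ have Gaussian tails, the centered noise has operator norm $O_p(\sqrt N+\sqrt T)$, and PCA has error $O_p(L^{-1})$. When $N\asymp T$, every weighting loses half of the exponent.

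**Remark 4.** At a level that falls in a gap, sampling noise pushes the fitted quantile to the edges of the gap. The fitted slope is then wrong by a constant for a fixed fraction of the series. This costs almost nothing when $g_t=\pm1$, but the fit overshoots when $g_t=3$. The objective can therefore be lowered by shrinking the common factor on its most extreme dates. Nonuniqueness of the quantile is inessential. Mixing each $h_l$ with a proportion $o(1/(NT))$ of a positive density having the same quantiles changes the law of the panel by $o(1)$ in total variation.

### 3.3 Minimax rates

Let $\mathcal N(u)$ be the smallest number of closed intervals of length $u$ that cover the levels. Group the levels from left to right, each group consisting of the smallest unused level and all unused levels within $1/L$ of it. There are $\mathcal N(1/L)$ groups. Let $w^\circ$ give equal weight to the groups and share it equally within each group. An interval of length $1/L$ meets at most two groups, so
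$$\kappa(w^\circ)\le2/\mathcal N(1/L).\tag{5}$$

Let $\mathcal P$ be the class of models that satisfy Assumption 1 and $\nu(w^\circ)\ge\nu$. Let $\mathcal P_0\subset\mathcal P$ further require that $\Lambda_k^{0\prime}\Lambda_k^0/N\succeq\nu I_r$ for every $k$, and that every $X_{it}$ have a density on $\mathbb R$ with values in $(0,2]$.

**Theorem 3** (Minimax rates). *Fix $r\ge1$ and $\eta\in(0,1/2)$. Let $B$ be sufficiently large and $\nu>0$ sufficiently small in terms of $r$. There is $c>0$ such that, for all large $N$ and $T$, every grid in $[\eta,1-\eta]$, every estimator, every common $w$, and $p=1,2$,*
$$
\sup_{\mathcal P_0}P\Big(\delta(\hat F)\ge\frac c{\mathcal N(N^{-1/2})}\Big)\ge\frac1{16},\qquad
\sup_{\mathcal P_0}P\Big(\ell_p(\hat\theta;w)\ge\frac c{\mathcal N(T^{-1/2})}\Big)\ge\frac1{16}.
$$
*Moreover, with constants that do not depend on the grid,*
$$
\inf_{\hat\theta}\sup_{\mathcal P}E\big[\delta(\hat F)+\ell_p(\hat\theta;w^\circ)\big]\asymp\frac1{\mathcal N(1/L)},
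$$
*and, if $N=O(T)$,*
$$
\inf_{\hat F}\sup_{\mathcal P}E\,\delta(\hat F)\asymp\frac1{\mathcal N(N^{-1/2})}.
$$
*The estimator $\hat\theta_{w^\circ}$ attains both rates.*

**Remark 5.** For $K$ equally spaced levels spanning $[\eta,1-\eta]$ and $N=O(T)$, the factor rate is $K^{-1}+N^{-1/2}$. With bounded $K$, no estimator is uniformly consistent over $\mathcal P_0$. With $K\gtrsim\sqrt N$, the density bound can be dropped at no cost in the factor rate. These lower bounds concern model (1), which restricts only the listed levels.

**Remark 6.** The two conclusions of Theorem 1 in Park and Oh (2025) behave differently. On a fine grid, the factor rate $L^{-1}$ survives without the density bound. The loading rate does not: since $\mathcal N(T^{-1/2})\le\lceil\sqrt T\rceil$, the worst-case Frobenius error $\ell_2^{1/2}$ is at least of order $T^{-1/4}$ on every grid in $[\eta,1-\eta]$.

## 4 Weight-free estimation

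The loss in Theorem 3 applies to all estimators. The loss in Theorem 2 can be avoided.

**Theorem 4** (Adaptation). *Suppose that Assumption 1 holds.*

*(a) There is a random variable $\xi$, with $E\xi^2$ bounded in terms of $B$, such that for all weight arrays with $\nu(w)>0$ simultaneously,*
$$
\delta(\check F)+\ell_1(\check\theta;w)+\ell_2(\check\theta;w)\le\xi\,\omega(w)/\nu(w)^2 .
$$

*(b) Suppose also that consecutive levels are at least $1/(2K)$ apart, that equal common weights have strength at least $\nu>0$, and that every $X_{it}$ has a density that is $A$-Lipschitz on $[-b,b]$. There are $K_0$ and $C$, depending only on $(A,B,\nu)$, such that $E\,\delta(\check F)\le C/L$ whenever $K\ge K_0$.*

**Remark 7.** Taking $w=w^\circ$ shows that $\check\theta$ attains the rates in Theorem 3. By (2), its factor error is $O_p(L^{-1})$ whenever some array supported on regular pairs has strength bounded below. These pairs may be unknown and may involve different levels for different series. In model (4), the Gaussian series provide such an array.

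**Remark 8.** Part (b) needs no lower bound on any density. It includes model (4) for large fixed $K$: take equally spaced levels spanning $[1/4,3/4]$ and $h_l=\tau_lh_-+(1-\tau_l)h_+$, where $h_-$ and $h_+$ are fixed Lipschitz densities that are positive exactly on $(-\infty,-1)$ and $(1,\infty)$. Then $(A,B,\nu)$ can be chosen independently of $K$. On this class, the rate $L^{-1}$ is attainable uniformly, but when $N/\sqrt T\to\infty$ no weighting of the levels attains it.

## 5 Concluding remarks

Combining quantile levels can replace the lower bound on the densities, and the covering number of the grid measures how far it can do so. On a fixed grid, better weights cannot repair the weighted check loss, whereas controlling the scores at all levels separately avoids its failure in model (4). Three questions remain open. We have not determined the minimax rate for the factors alone when $N/T\to\infty$. We do not know whether the guarantee of Theorem 4 can be achieved in polynomial time. We also have no limiting distribution without a density bound.

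---

# Supplementary material

## A Proof of Theorem 1

The constants $c$ and $C$ may change from line to line. Let $Q_k=\Lambda_k^0F^{0\prime}$. For a collection $Y=(Y_1,\dots,Y_K)$ of $N\times T$ matrices, define:

- $\Delta_{k,it}=Y_{k,it}-q_{k,it}$, $\ e_{it}=\sum_kw_{k,i}|\Delta_{k,it}|$, and $e_w(Y)=\big(\frac1{NT}\sum_{i,t}e_{it}^2\big)^{1/2}$;
- $\mathcal E_{it}=\sum_kw_{k,i}\int_{q_{k,it}}^{Y_{k,it}}(H_{it}(x)-\tau_k)\,dx$ and $\mathcal E_w(Y)=\frac1{NT}\sum_{i,t}\mathcal E_{it}$;
- $Z_{it}(x)=1\{X_{it}\le x\}-H_{it}(x)$ and $W_w(Y)=\frac1{NT}\sum_{k,i,t}w_{k,i}\int_0^{Y_{k,it}}Z_{it}(x)\,dx$.

For a single matrix $A$, put $Z(A)=(Z_{it}(A_{it}))$ and $W(A)=\frac1{NT}\sum_{i,t}\int_0^{A_{it}}Z_{it}(x)\,dx$. We identify $\theta$ with $(\Lambda_kF')_k$. Every integral in $\mathcal E_{it}$ is nonnegative by (1). Since
$$\rho_\tau(X-y)-\rho_\tau(X-q)=\int_q^y(1\{X\le x\}-\tau)\,dx,$$
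we have
$$
M_w(Y)-M_w(Q)=\mathcal E_w(Y)+W_w(Y)-W_w(Q).\tag{A.1}
$$

**Lemma A.1.** *Let $U_1,\dots,U_n$ be independent real random variables, let $\|a\|=1$, and let $p_1,\dots,p_n$ be polynomials of degree at most two on $\mathbb R^d$. Put*
$$V=\sup_{v}\Big|\sum_ja_j\big[1\{U_j\le p_j(v)\}-P(U_j\le p_j(v))\big]\Big|.$$
*Then $P(V>C\sqrt d+x)\le e^{-2x^2}$ for all $x>0$, with an absolute constant $C$.*

*Proof.* Any $m\ge d$ such polynomials have at most $(16em/d)^d$ sign patterns (Goldberg and Jerrum, 1995, Corollary 2.1). Given the $U_j$, the sets $\{j:U_j\le p_j(v)\}$ therefore form a class of VC dimension at most $Cd$. In $L^2$ of the probability measure with masses $a_j^2$, its $\varepsilon$-entropy is at most $Cd\log(C/\varepsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Symmetrization and the entropy integral bound (their Corollary 2.2.8) give $EV\le C\sqrt d$. Changing $U_j$ changes $V$ by at most $|a_j|$, so the bounded differences inequality completes the proof. ∎

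Define
$$
V_s=\sup\{|\langle Z(A),E\rangle|:\operatorname{rank}A\le s,\ \operatorname{rank}E\le s,\ \|E\|\le1\},\qquad \zeta_1=\sup_{s\ge1}\frac{V_s}{\sqrt{s(N+T)}},
$$
$$
\zeta_{2,i}=\sup_{v\in\mathbb R^r}\Big\|\frac1{\sqrt T}\sum_tZ_{it}(v'f_t^0)f_t^0\Big\|,\qquad \zeta_2=\Big(\frac1N\sum_i\zeta_{2,i}^2\Big)^{1/2}.
$$

**Lemma A.2.** *There is an absolute constant $C_0$ with $P(\zeta_1>C_0)\le e^{-N-T}$. Also, $E\zeta_1^2$ and $E\zeta_{2,i}^4$ are bounded in terms of $r$.*

*Proof.* For $\zeta_{2,i}$, apply Lemma A.1 to each coordinate.

The unit-norm matrices of rank at most $s$ contain a $1/4$-net with at most $36^{(N+T+1)s}$ elements (Candès and Plan, 2011, Lemma 3.1). The difference between such a matrix and its nearest net point splits into two matrices of rank at most $s$ and norm at most $1/4$. Hence $V_s$ is at most twice the supremum with $E$ restricted to the net.

The entries of $A$ are quadratic polynomials in $s(N+T)$ variables. Lemma A.1 and a union bound over the net give
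$$P\big(V_s>y\sqrt{s(N+T)}\big)\le e^{-y^2s(N+T)/16}$$
for all $y$ above an absolute constant. Summing over $s$ proves the claims about $\zeta_1$. ∎

**Lemma A.3.** *For every matrix $A$, collection $Y$, weight array $w$, and $\theta\in\Theta$,*
$$
|W(A)-W(AP^0)|\le\frac{4\sqrt r\,\zeta_1}{L}\cdot\frac{\|A(I-P^0)\|_*}{\sqrt{NT}},\tag{A.2}
$$
$$
|W_w(YP^0)-W_w(Q)|\le B\zeta_2\,e_w(Y)/\sqrt T,\tag{A.3}
$$
$$
|W_w(\theta)-W_w(Q)|\le4\sqrt rB\zeta_1\,\delta(F)/L+B\zeta_2\,e_w(\theta)/\sqrt T .\tag{A.4}
$$

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A(I-P^0)$. Let $E_j$ be the part of its singular value decomposition with indices in $[2^j,2^{j+1})$, so that $\|E_j\|\le2^{j/2}\sigma_{2^j}$. Move from $AP^0$ to $A$ along line segments by adding $E_0,E_1,\dots$ in turn. On the segment that adds $E_j$, the rank is at most $2^{j+1}r$, and the derivative of $W$ is $\langle Z(\cdot),E_j\rangle/(NT)$ almost everywhere. The total change is thus at most
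$$\frac{\zeta_1\sqrt{2r(N+T)}}{NT}\sum_{j\ge0}2^j\sigma_{2^j}.$$
Since $\sum_j2^j\sigma_{2^j}\le2\sum_j\sigma_j$ and $(N+T)/(NT)\le2/L^2$, this gives (A.2).

Row $i$ of $Y_kP^0$ has entries $(\lambda^0_{k,i}+d_{k,i})'f_t^0$, where $d_{k,i}=T^{-1}\sum_t\Delta_{k,it}f_t^0$. This agrees with the earlier definition of $d_{k,i}$ when $Y=\theta$. Integrating along the segment from $\lambda_{k,i}^0$ bounds the left side of (A.3) by
$$\frac1{N\sqrt T}\sum_i\zeta_{2,i}\sum_kw_{k,i}\|d_{k,i}\|.$$
Now use the Cauchy–Schwarz inequality and
$$\sum_kw_{k,i}\|d_{k,i}\|\le\frac BT\sum_te_{it}.\tag{A.5}$$

For (A.4), form a random matrix $A$ whose $i$th row is the $i$th row of $\Lambda_kF'$ with probability $w_{k,i}$, and is zero with the remaining probability. Every realization is $\Lambda F'$ for some $\Lambda$ with $\|\Lambda\|\le B\sqrt N$. Hence
$$\|A(I-P^0)\|_*\le B\sqrt{NT}\,\delta(F).\tag{A.6}$$
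The average of $W(A)-W(AP^0)$ over this selection is $W_w(Y)-W_w(YP^0)$ with $Y=\theta$. Combining (A.2) and (A.3) gives (A.4). ∎

**Lemma A.4.** *Suppose that $\nu(w)>0$.*

*(i) If the entries of $Y$ lie in $[-b,b]$, then $e_w(Y)\le\omega(w)+2\sqrt{\omega(w)L\mathcal E_w(Y)}$.*

*(ii) For $\theta\in\Theta$, we have $\delta(F)\le Be_w(\theta)/\nu(w)$, $\ \ell_1\le Be_w(\theta)$, and $\ell_2\le2B\ell_1$.*

*(iii) If $\theta\in\Theta$ and $L\mathcal E_w(\theta)\le x\{\delta(F)+e_w(\theta)\}$ for some $x\ge0$, then $\delta(F)+\ell_1+\ell_2\le C(1+x)\omega(w)/\nu(w)^2$.*

*Proof.* (i) Split the interval between $q_{k,it}$ and $Y_{k,it}$ according to whether $|H_{it}-\tau_k|\ge j/L$. Summing over $k$ gives
$$e_{it}\le L\mathcal E_{it}/j+j\omega(w)\quad\text{for every }j\in\mathbb N.$$
Choose $j=1+\lfloor\sqrt{L\mathcal E_{it}/\omega(w)}\rfloor$ to obtain $e_{it}\le\omega(w)+2\sqrt{\omega(w)L\mathcal E_{it}}$. Then apply Minkowski's inequality.

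(ii) With $\Gamma=N^{-1}\sum_{k,i}w_{k,i}\lambda^0_{k,i}\lambda_{k,i}'$, we have
$$\Gamma f_t-\Sigma_wf_t^0=\frac1N\sum_{k,i}w_{k,i}\lambda_{k,i}^0\Delta_{k,it}.$$
Thus $\|f_t^0-\Sigma_w^{-1}\Gamma f_t\|\le B\nu(w)^{-1}N^{-1}\sum_ie_{it}$. Squaring and averaging over $t$ bounds $\delta(F)$. The other claims follow from (A.5) and $\|d_{k,i}\|\le2B$.

(iii) By (ii), $L\mathcal E_w\le x'e_w$ with $x'=x(1+B/\nu(w))$. By (i),
$$e_w\le\omega(w)+e_w/2+2x'\omega(w).$$
Hence $e_w\le(2+4x')\omega(w)$. Apply (ii) again and use $\nu(w)\le b$. ∎

**Proof of Theorem 1:** Since $M_w(\hat\theta_w)\le M_w(\theta^0)$, (A.1) and (A.4) give the hypothesis of Lemma A.4(iii) with $x=4\sqrt rB\zeta_1+B\zeta_2$. Together with Lemma A.2, this proves (a).

For (b), work on the event $\zeta_1\le C_0$ and put $p_j=\|\Pi_j-P^0\|$. Every $A\in[-b,b]^{N\times T}$ satisfies $\|A(\Pi_{j-1}-P^0)\|_*\le b\sqrt{NT}\,p_{j-1}$. Comparing $Y_k$ with $Q_k=Q_kP^0$ in Step 2 therefore gives
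$$
M_w(Y)-M_w(Q)\le2\mu b\,p_{j-1}-\frac\mu{\sqrt{NT}}\sum_kw_k\|Y_k(I-P^0)\|_* .
$$
The last term absorbs the right side of (A.2). By (A.1) and (A.3),
$$L\mathcal E_w(Y)\le Cp_{j-1}+B\zeta_2e_w(Y).$$
Lemma A.4(i) then yields
$$e_w(Y)\le C(1+\zeta_2)\omega(w)+C\sqrt{\omega(w)p_{j-1}}.$$

Let $G=(NT)^{-1}\sum_kw_kY_k'Y_k$ and $G^0=F^0\Sigma_wF^{0\prime}/T$. Entrywise,
$$|G_{st}-G^0_{st}|\le \frac b{NT}\sum_i(e_{is}+e_{it}),$$
so $\|G-G^0\|\le2be_w(Y)$. The matrix $G^0$ has rank $r$, and its nonzero eigenvalues are at least $\nu(w)$. The Davis–Kahan inequality (Yu, Wang and Samworth, 2015, Theorem 2) gives $p_j\le2\sqrt2\|G-G^0\|/\nu(w)$. Thus
$$p_j\le a+\sqrt{ap_{j-1}},\qquad a=C(1+\zeta_2)\omega(w)/\nu(w)^2.$$

It follows that $x_j=\max\{1,p_j/(4a)\}$ satisfies $x_j\le\sqrt{x_{j-1}}$. Taking $j=\lceil L\rceil$ in the definition of $\omega$ shows that $\omega(w)\ge b/L$. Since $p_0=\sqrt r$, we have $x_0\le L$ when $C$ is large enough. Therefore $x_J\le2$ and $p_J\le8a$. ∎

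## B Proof of Theorem 2

In this section, constants may depend on $K$, the levels, $B$ and the densities, but not on $w$. Let $\bar h$ be an upper bound for the densities.

Fix a pair $(k,i)$ and write $a=a_{k,l_i}$. Define
$$\psi(y)=P(\epsilon_{it}\le a+y)-\tau_k,\qquad G(y)=\int_0^y\psi(x)\,dx.$$
The function $G$ is convex and nonnegative. Its zero set $I_0$ is $[-1,1]$ if $l_i=k$, and $\{0\}$ otherwise.

Run the $\tau_k$-quantile regression of $\epsilon_{it}-a$ on $(1,g_t)$, and take the solution of least norm. Let $y_+$ and $y_-$ be its fitted values at $g=1$ and $g=-1$. If either exceeds 2 in absolute value, replace both by zero. The slope and the fitted value at $g=3$ are
$$v=(y_+-y_-)/2,\qquad y_3=y_++2v.$$
Let $Y^*$ have entries $Y^*_{k,it}=\alpha_i+a+(y_++y_-)/2+(\beta_i+v)g_t$.

**Lemma B.1.** *For large $T$, a replacement has probability at most $Ce^{-cT}$. Moreover, $\liminf E[v\psi(y_3)]\ge0$ for every pair, and $\liminf E[v\psi(y_3)]\ge\gamma$ for some $\gamma>0$ when $l_i=k$.*

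*Proof.* Consider the solution before replacement, parametrized by $(y_+,y_-)$. Since $y_3=2y_+-y_-$, the $m$ extreme dates contribute at most $2m$ in absolute value to each one-sided partial derivative of the summed loss. Optimality gives
$$
\sum_{g_t=\pm1}\big(1\{\epsilon_{it}<a+y_\pm\}-\tau_k\big)\le2m,\qquad
\sum_{g_t=\pm1}\big(1\{\epsilon_{it}\le a+y_\pm\}-\tau_k\big)\ge-2m,\tag{B.1}
$$
separately for each sign. The function $\psi$ is strictly negative to the left of $I_0$ and strictly positive to its right, and $m=o(n)$. By Hoeffding's inequality, for each $x>0$ and large $T$,
$$P(\operatorname{dist}(y_\pm,I_0)>x)\le2e^{-c(x)T}.$$
This proves the first claim. It also shows that $EG(y_+)\to0$ after replacement.

By convexity,
$$2v\psi(y_3)\ge G(y_3)-G(y_+),$$
which proves the second claim.

Now let $l_i=k$, so that $a=0$. Consider the event
$$
\sum_{g_t=1}(1\{\epsilon_{it}\le0\}-\tau_k)<-2m,\qquad\sum_{g_t=-1}(1\{\epsilon_{it}\le0\}-\tau_k)>2m .
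$$
The two sums are independent and $m/\sqrt n\to\sqrt2$. By the central limit theorem, the probability of this event tends to a positive limit. Almost surely no error lies in $[-1,1]$, so on this event (B.1) forces $y_+>1$ and $y_-<-1$. Unless a replacement occurs, $y_3>3$ and $G(y_3)\ge G(3)>0$. This proves the last claim. ∎

**Lemma B.2.** *There is $c_1>0$ such that, with probability tending to one,*
$$\min_\Theta M_w\le M_w(Y^*)-c_1T^{-1/2}\quad\text{for all common }w.$$

*Proof.* Keep the loadings of $Y^*$ and replace $g_t=3$ by $3-s$, where $s\in(0,1)$ is fixed. The new factor Gram matrix tends to $I_2$. The factors have norm at most $\sqrt{10}$, and the loadings have norm at most $|a|+\sqrt5+2$. For large $T$, the new parameter therefore lies in $\Theta$ after normalization.

Only the fitted values on the extreme dates change, each by $-s(\beta_i+v)$, where $|\beta_i+v|\le3$. Let $D_i$ be the Kolmogorov distance between the empirical and true distributions of the $m$ errors of series $i$ on these dates. Lemma A.1 gives $ED_i\le Cm^{-1/2}$. Since $\psi$ is $\bar h$-Lipschitz, the time-averaged loss of the pair $(k,i)$ changes by at most
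$$
\frac mT\big\{-s(\beta_i+v)\psi(y_3)+5\bar hs^2+3D_i\big\}.
$$

Fix $k$ and average over $i$. The terms in braces are bounded and independent across $i$. The law of $(v,y_3)$ depends on $i$ only through $l_i$, and the signs $\beta_i$ are balanced within each value of $l_i$. Hence the average of $E[\beta_i\psi(y_3)]$ is $O(1/N)$. By Lemma B.1 and Chebyshev's inequality, the loss at level $k$ changes by at most
$$\frac mT\Big\{-\frac{s\gamma}{K+1}+5\bar hs^2+o_p(1)\Big\}.$$
For small $s$, this is at most $-c_1T^{-1/2}$ at all $K$ levels with probability tending to one. Every common $w$ gives a convex combination of these $K$ inequalities. ∎

**Proof of Theorem 2:** The $\zeta_{2,i}$ are independent. By Lemma A.2 and Chebyshev's inequality, $\zeta_1+\zeta_2\le C$ with probability tending to one. Work on this event, and write $\hat Y=\hat\theta_w$ and $\delta=\delta(\hat F_w)$. Since $e_w\le2b$, (A.1) and (A.4) give
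$$\mathcal E_w(\hat Y)\le C\delta/L+CT^{-1/2}.$$

Let $w'$ equal $w$ on the Gaussian series and zero elsewhere. Uniformly in $w$, we have $\nu(w')\ge c$ and, by (2), $\omega(w')\le C/L$. Also $\mathcal E_{w'}\le\mathcal E_w$. Lemma A.4 gives
$$\delta\le C/L+C\sqrt{\mathcal E_w(\hat Y)}.$$
As $L^{-1}=o(T^{-1/4})$, the last two displays imply
$$\delta\le CT^{-1/4},\qquad\mathcal E_w(\hat Y)\le CT^{-1/2}.\tag{B.2}$$

For the lower bound, put $\bar Y=\hat YP^0$. Each $G$ is nonnegative with an $\bar h$-Lipschitz derivative, so $\psi^2\le2\bar hG$. Consequently,
$$G(y+x)\le G(y)+\sqrt{2\bar hG(y)}\,|x|+\bar hx^2/2 .$$
We have $\|\hat Y_k-\bar Y_k\|\le B\sqrt{NT}\,\delta$. The Cauchy–Schwarz inequality and (B.2) then give $\mathcal E_w(\bar Y)\le\mathcal E_w(\hat Y)+CT^{-1/4}\delta$. By (A.2) and (A.6), $|W_w(\bar Y)-W_w(\hat Y)|\le C\delta/L$. Thus
$$M_w(\bar Y)\le M_w(\hat Y)+CT^{-1/4}\delta.\tag{B.3}$$

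Each row of $\bar Y_k$ is an affine function of $g_t$ with values in $[-b,b]$. Unless it was replaced, the corresponding row of $Y_k^*$ minimizes the loss among all affine functions of $g_t$. Hence
$$M_w(Y^*)\le M_w(\bar Y)+2b\pi,$$
where $\pi$ is the proportion of series with a replacement at some level. By Lemma B.1, $\pi=o_p(T^{-1/2})$. Combining this with Lemma B.2 and (B.3) gives
$$c_1T^{-1/2}\le CT^{-1/4}\delta+o_p(T^{-1/2}),$$
uniformly over $w$ and the minimizers. The lower bound follows. ∎

## C Proof of Theorem 3

**Lemma C.1.** *Let $u=\eta/(4\sqrt n)$ for an integer $n\ge1$. Let $\mathcal S$ be a nonempty finite subset of $[\eta,1-\eta]$, and put*
$$E=\bigcup_{\tau\in\mathcal S}[\tau,\tau+u],\qquad a=u+u/\mathrm{Leb}(E).$$
*There are laws $P_0$ and $P_1$, with densities on $\mathbb R$ taking values in $(0,2]$, whose quantile functions $R_0$ and $R_1$ satisfy:*

*(i) $1\le R_0,R_1\le e^2$ on $[\eta,1-\eta]$;*

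*(ii) $R_1(\tau)=e^aR_0(\tau)$ for all $\tau\in\mathcal S$.*

*Moreover, $\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\le1/2$.*

*Proof.* On $[\eta/2,1-\eta/2]$, set
$$R_0(x)=\exp\Big\{x+\frac{\mathrm{Leb}(E\cap[0,x])}{\mathrm{Leb}(E)}\Big\}.$$
Extend it to an increasing, piecewise smooth bijection from $(0,1)$ to $\mathbb R$ with derivative at least one. Let $\phi$ be piecewise linear through $(0,0)$, $(\eta,\eta+u)$, $(1-\eta,1-\eta+u)$ and $(1,1)$. Put $R_1=R_0\circ\phi$. Then (i) and (ii) hold.

If $U$ is uniform on $(0,1)$, the density of $\phi(U)$ differs from one by at most $2u/\eta\le1/2$. This gives the claim about the densities. It also gives $\chi^2(P_1,P_0)\le1/(4n)$, since $R_0$ is a bijection. The Kullback–Leibler divergence between the $n$-fold products is at most $1/4$, and Pinsker's inequality completes the proof. ∎

**Proof of Theorem 3:** We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If laws indexed by $\sigma\in\{0,1\}^d$ are within total variation $1/2$ whenever their indices differ in one coordinate, then every estimator satisfies $\max_\sigma E_\sigma|\hat\sigma-\sigma|_1\ge d/4$.

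Let $z_j\in\mathbb R^{r-1}$ run cyclically through zero and the $r-1$ coordinate vectors. The average of $(1,z_j')'(1,z_j')$ over any $r$ or more consecutive indices has eigenvalues bounded above and below in terms of $r$.

*Factors.* Apply Lemma C.1 with $n=N$ and with $\mathcal S$ equal to the whole grid. Then $\mathrm{Leb}(E)\le2N^{-1/2}\mathcal N(N^{-1/2})$, so
$$\frac{\eta}{8\,\mathcal N(N^{-1/2})}\le a\le2.$$
For $\sigma\in\{0,1\}^T$ with $\sigma_t=0$ for $t\le T/2$, let $X_{it}-z_i'z_t\sim P_{\sigma_t}$ independently. Then
$$q_{k,it}=R_0(\tau_k)e^{a\sigma_t}+z_i'z_t .$$
This is model (1) with factors $(e^{a\sigma_t},z_t')'$ and loadings $(R_0(\tau_k),z_i')'$. These vectors are bounded, and their Gram matrices are bounded below, in terms of $r$ alone. After normalization, all these models lie in $\mathcal P_0$ for large $B$ and small $\nu$.

Let $A_\sigma$ be the unnormalized factor matrix, $v_\sigma$ its first column, and $\Pi_\sigma$ the projector onto its column space. For some $x\in\mathbb R^r$,
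$$y:=(I-\Pi_{\sigma'})v_\sigma=v_\sigma-v_{\sigma'}-A_{\sigma'}x .$$
Restricting to $t\le T/2$ gives $\|y\|\ge c\sqrt T\|x\|$. Hence $\|v_\sigma-v_{\sigma'}\|\le C\|y\|$. Also $\|y\|\le e^2\sqrt T\|\Pi_\sigma-\Pi_{\sigma'}\|$. Therefore
$$
\|\Pi_\sigma-\Pi_{\sigma'}\|\ge ca\sqrt{|\sigma-\sigma'|_1/T}.
$$
Given an estimator $\hat F$, choose $\hat\sigma$ so that $\Pi_{\hat\sigma}$ is nearest to $P_{\hat F}$. The triangle inequality gives $\delta(\hat F)\ge ca\sqrt{|\hat\sigma-\sigma|_1/T}$. Changing one $\sigma_t$ affects $N$ observations, so Assouad's lemma gives $E_\sigma|\hat\sigma-\sigma|_1\ge T/8$ for some $\sigma$. For this $\sigma$, we have $|\hat\sigma-\sigma|_1\ge T/16$ with probability at least $1/16$. This proves the first lower bound.

*Loadings.* Let $u=\eta/(4\sqrt T)$. The grid is covered by $\lceil4/\eta\rceil\mathcal N(T^{-1/2})$ intervals of length $u$. The levels $\mathcal S$ in one of them have total weight at least $c/\mathcal N(T^{-1/2})$. Apply Lemma C.1 to $\mathcal S$ with $n=T$. Here $\mathrm{Leb}(E)\le2u$, so $a\ge1/2$.

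For $\sigma\in\{0,1\}^N$, let $X_{it}-z_i'z_t\sim P_{\sigma_i}$ independently. The factors $(1,z_t')'$ do not depend on $\sigma$, and the loadings are $(R_{\sigma_i}(\tau_k),z_i')'$. These models again lie in $\mathcal P_0$ after normalization. Changing $\sigma_i$ moves $\lambda_{k,i}^0$ by at least $c$ at every level in $\mathcal S$.

Choose $\hat\sigma_i$ to minimize the contribution of series $i$ to $\ell_p$. Then
$$\ell_p(\hat\theta;w)\ge\frac{c\,|\hat\sigma-\sigma|_1}{N\,\mathcal N(T^{-1/2})},$$
and Assouad's lemma gives the second lower bound.

*Matching rates.* We have $\mathcal N(1/L)=\min\{\mathcal N(N^{-1/2}),\mathcal N(T^{-1/2})\}$. The two lower bounds thus give the lower bound for the sum of the losses. Theorem 1(a), (3) and (5) give the upper bound. If $N=O(T)$, subdividing intervals shows that $\mathcal N(N^{-1/2})\asymp\mathcal N(1/L)$, which proves the last claim. ∎

## D Proof of Theorem 4

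**Lemma D.1.** *There is a random variable $\xi_0$, with $E\xi_0^2$ bounded in terms of $B$, such that for every weight array,*
$$L\mathcal E_w(\check\theta)\le\xi_0\{\delta(\check F)+e_w(\check\theta)\}.$$

*Proof.* Enlarging the probability space if necessary, write $X_{it}=H_{it}^{-1}(U_{it})$ with independent uniform $U_{it}$. By (1), $S^0_{k,it}=1\{U_{it}\le\tau_k\}-\tau_k$ is a score array for $\theta^0$.

For any selection of levels, the threshold matrix $(\tau_{k(i)})_{i,t}$ has rank one. Lemma A.2, applied to the $U_{it}$, therefore controls the first term of $D(\theta^0,S^0)$. Lemma A.1 with $d=1$ controls the second. Hence $D(\check\theta,\check S)\le\xi_1/L$ with $E\xi_1^2\le C$.

Each $\check S_{k,it}$ is a subgradient of the check loss with respect to the fitted value. Thus
$$M_w(\check\theta)-M_w(\theta^0)\le\frac1{NT}\sum_{k,i,t}w_{k,i}\check S_{k,it}\Delta_{k,it}.$$
Write $\Delta_k=\Delta_kP_{\check F}-Q_k(I-P_{\check F})$. By the Cauchy–Schwarz inequality, the first part contributes
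$$
\frac1N\sum_{k,i}w_{k,i}\Big(\frac1T\sum_t\check S_{k,it}\check f_t\Big)'\Big(\frac1T\sum_t\Delta_{k,it}\check f_t\Big)\le \frac{B\xi_1}{L}\,e_w(\check\theta).
$$
For the second part, select rows at random as in the proof of (A.4). The selected score matrix has operator norm at most $\sqrt{NT}\xi_1/L$. The matrix of selected rows of $Q_k(I-P_{\check F})$ has nuclear norm at most $B\sqrt{NT}\delta(\check F)$. This part therefore contributes at most $B\xi_1\delta(\check F)/L$. Now apply (A.1) and (A.4). ∎

**Proof of Theorem 4:** Part (a) follows from Lemmas D.1 and A.4(iii).

For (b), we may assume that $A\ge1$. Choose $a\in(0,1)$ so small that $ab\le\nu/2$ and $2ab(1+4b/\nu^2)\le1/2$. Put
$$c_0=\frac{a^2}{16b},\qquad n_0=\Big\lceil\frac{2bA}{c_0}\Big\rceil,\qquad K_0=\frac{2n_0}{a^2}.$$
Call $(k,i,t)$ *flat* if the density of $X_{it}$ at $q_{k,it}$ is below $c_0$.

Fix $(i,t)$ and divide $[-b,b]$ into $n_0$ equal intervals. On an interval containing a flat quantile, the density is at most $2c_0$. That interval has probability at most $4bc_0/n_0$, so it contains at most $1+8bc_0K/n_0$ of the quantiles. Each $(i,t)$ therefore has at most $n_0+8bc_0K\le a^2K$ flat levels.

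Set $w_{k,i}=1/K$ if $(k,i,t)$ is flat on at most $aT$ dates, and $w_{k,i}=0$ otherwise. Each series loses at most $aK$ levels. Hence $\nu(w)\ge\nu-ab\ge\nu/2$.

At $\check\theta$, define $v^2=(NT)^{-1}\sum_{k,i,t}w_{k,i}\Delta_{k,it}^2$. Then $e_w\le v$, and Lemma A.4(ii) gives $\delta\le2Bv/\nu$. With $u_t'$ denoting row $t$ of $(I-P^0)\check F$,
$$\Delta_{k,it}=d_{k,i}'f_t^0+\check\lambda_{k,i}'u_t .$$
The two terms are orthogonal over $t$, so $\ell_2\le v^2$. Also $T^{-1}\sum_t\|u_t\|^2=\delta^2$. The two bounds on the number of flat triples show that their contribution to $v^2$ is at most
$$2b(a\ell_2+a^2\delta^2)\le v^2/2 .$$

For a triple that is not flat and any $x\in[-b,b]$,
$$|H_{it}(x)-\tau_k|\ge\frac{c_0}2\min\Big\{|x-q_{k,it}|,\frac{c_0}{2A}\Big\}\ge c|x-q_{k,it}|.$$
Integrating and summing over these triples gives $\mathcal E_w(\check\theta)\ge cv^2$. On the other hand, Lemma D.1 gives $\mathcal E_w(\check\theta)\le C\xi_0v/L$. Therefore $\delta(\check F)\le Cv\le C\xi_0/L$, and taking expectations proves (b). ∎
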